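# The Exact Trade-off between Simulation and Conservatism in Baseline Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

A candidate policy can be certified as safe by checking that its worst-case return, over an $L_1$ neighborhood of a simulator, is at least the known return $b$ of a baseline. We determine how conservative this check must be when the simulator can only be sampled and the state space is arbitrarily large. We consider deterministic stationary candidates, returns normalized to $[0,1]$, arbitrary state-dependent error bounds, and MDPs with an absorbing zero-reward state. A test has margin $\varepsilon$ if it accepts all candidates whose worst-case return is at least $b+\varepsilon(1-b)$. There are constants $c_0=1$, $c_1=1/2$, $c_2=1-\sqrt3/2,\dots$, defined by an explicit control problem, such that a fixed margin $\varepsilon\in(c_k,c_{k-1})$ costs exactly $\Theta(H^k)$ simulator calls at effective horizon $H$. The trade-off between complexity and conservatism is therefore a staircase, with $c_k=4^{-k+O(\log k)}$.

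## 1 Introduction

Before replacing a policy that works, a decision maker wants evidence that the new one will do no worse. Chow, Petrik and Ghavamzadeh [1] obtain such evidence from a simulator and a function that bounds its error. Their cheapest method tests a candidate in an MDP with penalized rewards. Their next method tests it in a robust MDP, which costs more and rejects fewer good candidates. They interpret this as a trade-off between complexity and conservatism. Their results compare particular algorithms, which leaves open how conservative the *best* method of a given cost must be.

We answer this question for the acceptance test, with cost measured in simulator calls. The robust test is classical when the model is given as a table [2, 3], while the baseline-regret formulation of [1] is NP-hard [4]. Tabular sample bounds for robust MDPs grow with the number of states [5]. The closest work is robust sparse sampling [6], which uses the same sampling access and the same fail state as we do. It solves the harder planning problem, at a cost independent of the number of states but exponential in the horizon. For optimal stopping, Chen and Goldberg [7] trade accuracy against the depth of nested simulation and obtain a cost polynomial in the horizon at fixed accuracy. None of these works determines which power of the horizon a given accuracy costs.

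We assume that 1) the system is a finite discounted MDP with a fail state; 2) the rewards and the error function are known, while the simulator can only be sampled; 3) a deterministic stationary candidate is given; and 4) the baseline return is known. Table 1 summarizes the answer.

| Simulator calls | Infimum of achievable margins | Test |
|---|---|---|
| $o(H)$ | $c_0=1$ | always reject |
| $\omega(H)$ and $o(H^2)$ | $c_1=1/2$ | Section 3.1 |
| $\omega(H^2)$ and $o(H^3)$ | $c_2=1-\sqrt3/2$ | Section 3.2 |
| $\omega(H^k)$ and $o(H^{k+1})$ | $c_k$ | Section 3.2 |

*Table 1: The optimal trade-off as $H\to\infty$. Raising the budget from $H^{1.01}$ to $H^{1.99}$ gains nothing in the worst case.*

Sections 3.1 and 3.2 present the tests. Section 3.3 shows that no algorithm does better, even when the simulator's error is $O(1/H)$ everywhere. The lower bound also applies to every safe policy search method. Section 4 evaluates the constants.

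## 2 Preliminaries

Consider an MDP with finite state space $\mathcal X$, finite action space, rewards $r(x,a)\in[0,1]$, initial state $x_0$ and discount factor $\gamma$. Let $H=1/(1-\gamma)$. The normalized return of a policy $\pi$ under transition probabilities $P'$ is
$$\rho(\pi,P')=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t r(X_t,A_t).$$
The simulator is $\widehat P$, the true model is $P^\star$, and the baseline return $b=\rho(\pi_B,P^\star)\in(0,1)$ is known.

**Assumption 1** (as in [1]). $P^\star$ belongs to
$$\mathcal U=\{P':\|P'(\cdot|x,a)-\widehat P(\cdot|x,a)\|_1\le e(x,a)\text{ for all }x,a\}.$$

**Assumption 2** (as in [6]). Some *fail state* has reward zero and is absorbing under $\widehat P$.

The *robust return* of a deterministic stationary candidate $\pi$ is $\underline\rho=\min_{P'\in\mathcal U}\rho(\pi,P')$. A *test* knows $\mathcal X,r,e,\gamma,x_0,\pi$ and $b$. In one *call*, it names any pair $(x,a)$ and receives an independent sample from $\widehat P(\cdot|x,a)$. Calls may be adaptive.

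**Definition.** A test is *safe with margin $\varepsilon$* if it rejects with probability at least $2/3$ whenever $\underline\rho<b$, and accepts with probability at least $2/3$ whenever $\underline\rho\ge b+\varepsilon(1-b)$. Let $N(H,b,\varepsilon)$ be the least number of calls that suffices for this on all MDPs satisfying Assumption 2 and all error functions.

Repeating a test and taking the majority raises its confidence in the usual way.

Fix $\pi$ and write $P(x,y)=\widehat P(y|x,\pi(x))$, $r(x)=r(x,\pi(x))$ and $\delta(x)=\min\{1,e(x,\pi(x))/2\}$. Let $\nu$ be a kernel with $0\le\nu\le P$ whose row at $x$ has mass at least $\delta(x)$. Define
$$R_\nu W(x)=\max\Big\{\sum_y\mu(y)W(y):\ 0\le\mu\le\nu(x,\cdot),\ \mu(\mathcal X)=\delta(x)\Big\},$$
$$T_\nu W=(1-\gamma)r+\gamma(PW-R_\nu W).$$
In words, nature deletes the most valuable mass $\delta(x)$ available within $\nu$. The operator $T_\nu$ is a minimum of affine maps whose kernels are nonnegative with mass $\gamma(1-\delta)$. It is therefore a monotone contraction that preserves $[0,1]^{\mathcal X}$. Its fixed point $V_\nu$ decreases as $\nu$ increases.

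Write $V=V_P$. By robust dynamic programming [2, 3], $\underline\rho=V(x_0)$, because nature does best by sending the deleted mass to the fail state.

**Remark.** Without Assumption 2 we still have $V(x_0)\le\underline\rho$, so the tests below still reject when $\underline\rho<b$. Only their margin guarantee uses the assumption.

## 3 Testing for Safe Policies

The constants come from the system
$$\dot g_0=0,\qquad \dot g_j=-g_j+u_j(t)\,(g_{j-1}-g_j)\quad(1\le j\le k),\qquad g(0)=(1,0,\dots,0).\tag{1}$$
A control $u$ is *admissible* if it is piecewise constant, $u_j\ge0$ and $\sum_j u_j\le1$. Define
$$c_k=\sup\{g_k(T):T\ge0,\ u\text{ admissible}\}.$$
Read in reverse time, (1) describes a token that starts at level $k$. Until it reaches level $0$, it dies at rate $1$ and moves from $j$ to $j-1$ at rate $u_j$. Thus $c_k$ is the best probability of bringing the token to $0$ for a controller who cannot see it. The $c_k$ decrease strictly to zero (Proposition 7).

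**Theorem 1.** *Fix $b,\varepsilon\in(0,1)$ and $k\ge1$, and let $H\to\infty$. If $\varepsilon>c_k$, then $N(H,b,\varepsilon)=O(H^k)$. If $\varepsilon<c_{k-1}$, then $N(H,b,\varepsilon)=\Omega(H^k)$. In particular,*
$$N(H,b,\varepsilon)=\Theta(H^k)\qquad\text{whenever }c_k<\varepsilon<c_{k-1}.$$
*The implied constants depend only on $b,\varepsilon,k$.* **(Appendix A.5)**

For comparison, the reward-adjusted test of [1] achieves no margin below $1$ as $H\to\infty$. In our units it subtracts $\gamma H\delta(x)$ from the reward. Let $x_0$ have $r=\delta=0$. Let it lead with probability $p=H^{-1/2}$ to an absorbing state with $r=0$ and $\delta=1$, and otherwise to an absorbing state with $r=1$ and $\delta=0$. Then $\underline\rho=\gamma(1-p)\to1$, while the adjusted return $\gamma(1-p)-\gamma^2pH$ becomes negative.

### 3.1 Test based on a Discount Adjusted MDP

The first step of the staircase is reached by adjusting the discount factor. Let
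$$\bar V=(1-\gamma)r+\gamma(1-\delta)P\bar V.$$
This is the value in a contamination model [8], where nature deletes mass without choosing it. The same survival factor appears in the sharp simulation lemma of [9].

**Proposition 2.** *At every state, $V\le\bar V\le V+\frac12(1-V)$.* **(Appendix A.1)**

Hence $\bar V(x_0)\ge(1+b)/2$ certifies safety. Since $\bar V$ is the value of an ordinary MDP, a constant number of rollouts estimates it to any fixed accuracy, using $O(H)$ calls.

### 3.2 Test based on Shortlisted Robust MDPs

To do better, we must find the successors that nature would delete. They can be as rare as $\delta(x)\approx1/H$, so evaluating enough successors to find them costs a factor $H$ in every layer of recursion. We pay this factor only a fixed number of times. Coarser value functions select a shortlist of constant size, and the recursion visits only the shortlist.

Fix $k\ge1$ and $\eta\in(0,1/2)$, and put $K=k/\eta^3$. Let $n(x)=\max\{1,\lfloor 1/(K\delta(x))\rfloor\}$ if $\delta(x)>0$, and $n(x)=1$ otherwise. For $\delta(x)>0$,
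$$\frac1{2K}\le n\delta\le1,\qquad\text{and}\qquad n\delta\le\frac1K\ \text{ if }n\ge2.\tag{2}$$

We use *median elimination* [10]. Given $n$ arms with independent rewards in $[0,1]$, it makes $O(n\eta^{-2}\log(1/\eta))$ pulls. With probability at least $1-\eta$, it returns an arm whose mean is within $\eta/2$ of the best.

Set $V_0\equiv1$, and define $V_1,\dots,V_k$ in turn from the following procedure.

> **Algorithm 1: Shortlist of level $j$ at state $x$**
>
> 1. Draw $Y_1,\dots,Y_n$ independently from $P(x,\cdot)$, where $n=n(x)$.
> 2. Choose $I_0$ uniformly from $\{1,\dots,n\}$.
> 3. For $i=1,\dots,j-1$, choose $I_i$ by median elimination. A pull of arm $a$ is a fresh run of a fixed estimator of $V_i(Y_a)$ with mean absolute error at most $\eta/4$.
> 4. Return the samples indexed by the set $S_j=\{I_0,\dots,I_{j-1}\}$.

Let
$$\nu_j(x,y)=\frac1n\sum_{a=1}^n\Pr(a\in S_j,\ Y_a=y),\qquad V_j=V_{\nu_j}.$$
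The shortlists are nested, so $P/n\le\nu_1\le\dots\le\nu_k\le P$. Consequently $V\le V_k\le\dots\le V_1\le V_0$. The next lemma supplies the estimators used in step 3.

**Lemma 3.** *For $1\le j\le k$ and $\xi>0$, the value $V_j(x)$ at any state has a $[0,1]$-valued estimator with mean absolute error at most $\xi$. It uses $O(H^j)$ calls in expectation, with a constant depending only on $k,\eta,\xi$.* **(Appendix A.2)**

**Theorem 4.** *At every state, $V\le V_k\le V+c_k(1-V)+6\eta$.* **(Appendix A.3)**

To see why (1) appears, classify each deleted successor by the first $V_j$ that recognizes it as valuable. The shortlists of higher levels find this successor, and the lower levels gain almost nothing by finding it. It therefore creates error at level $j$ alone. Nature must divide its mass $\delta$ among the levels, and its shares are the controls $u_j$.

### 3.3 A Matching Lower Bound

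Conversely, every admissible control can be built into a simulator.

**Theorem 5.** *Fix $k\ge0$, $b\in(0,1)$ and $0<\varepsilon<c_k$. There is $b'<b$ such that, for all large $H$, there are two distributions $\mathcal D_0,\mathcal D_1$ over single-action simulators with the following properties.*

1. *All the simulators have a fail state and share the same $O(H^{2k+3})$ states, rewards and error function, with $\|e\|_\infty=O(1/H)$.*
2. *Under $\mathcal D_0$ we always have $\underline\rho\le b'$. Under $\mathcal D_1$ we always have $\underline\rho\ge b+\varepsilon(1-b)$.*
3. *For any algorithm making at most $N$ calls, the laws of its output under $\mathcal D_0$ and $\mathcal D_1$ are within $O(N/H^{k+1})$ in total variation.* **(Appendix A.4)**

The construction uses rare transitions that are either spread evenly over states or concentrated on a small fraction of them. Nature can delete all the spread transitions, but only a small part of the concentrated ones. A single trajectory cannot tell the two cases apart. We chain $k$ such mechanisms, each selecting the case for the next.

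**Corollary 6.** *Let $k,b,\varepsilon$ be as in Theorem 5. Suppose a policy search method makes $o(H^{k+1})$ calls and, whichever model in $\mathcal U$ is true, returns a policy at least as good as the baseline with probability at least $1-\alpha$. Then on some problem with a single binary decision it follows the baseline with probability at least $1-\alpha-o(1)$, although the other action is better by at least $\varepsilon(1-b)$ in every model in $\mathcal U$.* **(Appendix A.5)**

## 4 Numerical Comparison

**Proposition 7.** *We have $c_0=1$, $c_1=1/2$ and $c_2=1-\sqrt3/2$. For every $k\ge1$,*
$$\frac{c_{k-1}}4\le c_k\le\frac{c_{k-1}}2,\qquad c_k\le\binom{2k}{k}^{-1}.$$
**(Appendix A.6)**

The exponent in Theorem 1 is therefore $\log_4(1/\varepsilon)+O(\log\log(1/\varepsilon))$ for small $\varepsilon$. The proposition also gives $c_3\in[0.033,0.05]$, $c_4\in[0.0083,0.0143]$ and $c_5\in[0.002,0.004]$. These bounds determine the following costs for every baseline return.

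| Margin | 60% | 20% | 10% | 2% | 0.5% |
|---|---|---|---|---|---|
| Calls | $\Theta(H)$ | $\Theta(H^2)$ | $\Theta(H^3)$ | $\Theta(H^4)$ | $\Theta(H^5)$ |

## 5 Conclusion

We determined, up to a constant factor, the simulation cost of the robust acceptance test at every fixed margin other than the thresholds $c_k$. At $\varepsilon=c_k$ with $k\ge1$, our results only place the cost between the orders $H^k$ and $H^{k+1}$.

The upper bounds concern testing a given candidate. Finding a near-optimal candidate from a sampled simulator can take exponentially many calls even when $e=0$ [11]. The constants in Lemma 3 are very large, and it would be useful to reach the second step of the staircase with a test as simple as that of Section 3.1.

## A Proofs

### A.1 Proof of Proposition 2

Since $\bar V=V_\nu$ for $\nu=\delta P$, we have $V\le\bar V$. Put $W=(2\bar V-1)_+$ and $p=P\bar V$. Then
$$T_PW\ge(1-\gamma)r+\gamma(2p-1-\delta)_+.$$
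We have $(2p-1-\delta)_+\ge2(1-\delta)p-1$. Indeed, the right side is negative when $p<1/2$, and $2\delta p\ge\delta$ otherwise. Together with $r\ge2r-1$, this gives $T_PW\ge2\bar V-1$. Also $T_PW\ge0$, so $T_PW\ge W$. Monotonicity yields $V\ge W\ge2\bar V-1$. ∎

### A.2 Proof of Lemma 3

We use Picard iteration with Monte Carlo sampling, a device familiar from semilinear equations [12]. Proceed by induction on $j$. By the induction hypothesis, a level-$j$ shortlist at $x$ costs $O(n(x)H^{j-1})$ expected calls. For $j=1$ it costs $n(x)$ calls. Write $\nu=\nu_j$.

**Truncation.** Define $U(x,\ell)=0$ for $\ell\le0$, and
$$U(x,\ell)=T_\nu[U(\cdot,\ell-\delta(x))](x)\qquad\text{for }\ell>0.$$
This equation is a contraction, so it has a unique solution with values in $[0,1]$. It preserves the bound
$$0\le V_j(x)-U(x,\ell)\le\exp(-\ell),$$
because $\gamma(1-\delta)\exp(\delta-\ell)\le\exp(-\ell)$. The solution therefore satisfies this bound. It suffices to estimate $U(x,L)$ to within $\xi/2$, where $L=\ln(2/\xi)$ and we may assume $\xi<1$.

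**Rollouts.** Start from $(X_0,\ell_0)=(x,\ell)$ with $0<\ell\le L$. At step $t$:

- If $\ell_t\le0$, stop with payoff $0$.
- Otherwise, with probability $1-\gamma$, stop with payoff $r(X_t)$.
- If the rollout has not stopped, *mark* $t$ with probability $\delta(X_t)$, set $\ell_{t+1}=\ell_t-\delta(X_t)$, and draw $X_{t+1}$ from $P(X_t,\cdot)$.

Unrolling the definition of $U$ gives
$$U(x,\ell)=\mathbb E\Big[\text{payoff}-\sum_{t\text{ marked}}F_t\Big],\tag{3}$$
where
$$F_t=\frac{R_\nu[U(\cdot,\ell_{t+1})](X_t)}{\delta(X_t)}=\int_0^1\min\Big\{1,\frac{\nu(X_t,\{y:U(y,\ell_{t+1})>z\})}{\delta(X_t)}\Big\}\,dz.$$
Given the path, the marks are independent and their probabilities sum to at most $L+1$. The variance of the bracket in (3) is thus bounded in terms of $L$ alone.

**Estimator.** Let $\widehat U_0=0$, and let every $\widehat U_i$ vanish for $\ell\le0$. To compute $\widehat U_{i+1}(x,\ell)$, average the bracket in (3) over $M$ independent rollouts and clip the result to $[0,1]$. Each $F_t$ is replaced by an estimate. Run $M$ independent shortlists at $X_t$, compute a fresh $\widehat U_i(Y,\ell_{t+1})$ for each shortlisted sample $Y$, and use
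$$\widehat F_t=\int_0^1\min\Big\{1,\frac{\#\{\text{shortlisted samples with estimate}>z\}}{M\,n(X_t)\,\delta(X_t)}\Big\}\,dz.$$

**Error.** Put $\Lambda=2kK$. If exact values replaced the recursive estimates, then by (2) the last fraction would be an average of $M$ independent variables in $[0,\Lambda]$. Its mean would be the fraction in $F_t$. The resulting mean absolute error is at most $\Lambda/\sqrt M$.

Using the estimates changes the integral by at most $1/(Mn\delta)$ times the sum of their absolute errors. There are at most $kM$ of them.

Suppose $\mathbb E|\widehat U_i(y,\ell')-U(y,\ell')|\le a_i\exp(2\Lambda\ell')$ for all $y$ and $\ell'\le L$. This holds with $a_0=1$. For some $C=C(L,\Lambda)$ we then have
$$\mathbb E|\widehat U_{i+1}(x,\ell)-U(x,\ell)|\le\frac C{\sqrt M}+\Lambda a_i\,\mathbb E\sum_t\delta(X_t)\exp(2\Lambda\ell_{t+1})\le\frac C{\sqrt M}+\frac{a_i}2\exp(2\Lambda\ell).$$
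The sum is over the steps at which the rollout continues, and each term is at most $\int_{\ell_{t+1}}^{\ell_t}\exp(2\Lambda s)\,ds$. We may therefore take $a_{i+1}=C/\sqrt M+a_i/2$, so that $a_i\le2C/\sqrt M+2^{-i}$. Values of $i$ and $M$ that depend only on $k,\eta,\xi$ give the required accuracy.

**Cost.** A rollout has expected length at most $H$. Each step is marked with probability $\delta$, and $n\delta\le1$. The shortlists along one rollout therefore cost $O(MH^j)$ expected calls. Each invocation makes at most $kM^2(L+1)$ recursive invocations in expectation, and the recursion has constant depth. The total is $O(H^j)$. ∎

### A.3 Proof of Theorem 4

Let $\mu_x$ attain the maximum in $R_PV(x)$. Put $Q(x,\cdot)=P(x,\cdot)-\mu_x$ and $\beta=1-\gamma+\gamma\delta$. Then $V=(1-\gamma)r+\gamma QV$. The matrix $\Gamma=(I-\gamma Q)^{-1}$ is nonnegative and satisfies $\Gamma\beta=1$.

**Step 1: Jumps are rare.** Define
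$$\varphi(x)=\sum_{i=1}^kP\big(x,\{y:V_i(y)>V_i(x)+\eta\}\big).$$
For $W=V_i$, the fixed-point equation gives $W-PW\le1-\gamma$. The kernel $P-\gamma Q$ is nonnegative with mass $\beta$. Hence, at each $x$,
$$\sum_yP(x,y)(W(y)-W(x))^2=P(W^2)-W^2+2W(W-PW)\le\gamma Q(W^2)-W^2+3\beta.$$
Applying $\Gamma$ to the right side gives $3-W^2\le3$. By Chebyshev's inequality,
$$\Gamma\varphi\le3k/\eta^2.\tag{4}$$

**Step 2: Each deleted successor affects one level.** Fix $x$. Let $d(y)$ be the least $i\in\{1,\dots,k\}$ with $V_i(y)>V_i(x)+2\eta$, or $k+1$ if there is none. Put $u_j(x)=\mu_x\{d=j\}/\delta(x)$, and $u(x)=0$ if $\delta(x)=0$. Then $\sum_{j\le k}u_j\le1$. We claim that, at $x$ and for $1\le j\le k$,
$$\mu_xV_j-R_{\nu_j}V_j\le\delta u_j(V_{j-1}-V_j)+3\eta\delta+\frac{\varphi+1-\gamma}K.\tag{5}$$

If $n=1$, then $\nu_j(x,\cdot)=P(x,\cdot)$, so the left side is nonpositive and the claim holds. Suppose $n\ge2$. Let $A=\{d<j\}$, let $\mu^A$ be the restriction of $\mu_x$ to $A$, and let $m=\mu_x(A)$.

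Take $y$ with $d(y)=i<j$, and condition on $Y_a=y$. With probability at least $1-(n-1)\varphi$, all the other samples have $V_i$-value at most $V_i(x)+\eta$. The mean of arm $a$ then exceeds all other means by more than $\eta/2$, so $I_i=a$ with probability at least $1-\eta$. Thus
$$\nu_j(x,y)\ge\theta P(x,y)\quad\text{on }A,\qquad\theta=\big(1-\eta-(n-1)\varphi\big)_+.$$
We also have $\nu_j\ge P/n\ge\delta P$ everywhere. The measure
$$\theta\mu^A+(\delta-m)P(x,\cdot)|_{A^c}$$
is therefore dominated by $\nu_j(x,\cdot)$ and has mass at most $\delta$. It can be enlarged to mass $\delta$ within $\nu_j(x,\cdot)$. Using $0\le V_j\le1$, $P(x,A)\le\varphi$ and $PV_j\ge V_j-(1-\gamma)$, we obtain
$$R_{\nu_j}V_j(x)\ge\mu^AV_j+(\delta-m)V_j(x)-\eta\delta-n\delta\varphi-\delta(1-\gamma).$$

For the other term, $d(y)>j$ implies $V_j(y)\le V_j(x)+2\eta$. Also $d(y)=j$ implies $V_j(y)\le V_{j-1}(y)\le V_{j-1}(x)+2\eta$, where for $j=1$ we use $V_0\equiv1$. Hence
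$$\mu_xV_j\le\mu^AV_j+(\delta-m)V_j(x)+\delta u_j\big(V_{j-1}(x)-V_j(x)\big)+2\eta\delta.$$
Subtracting the two bounds and using $n\delta\le1/K$ proves (5).

**Step 3: Removing the error terms.** The fixed-point equations give
$$V_j-V=\gamma Q(V_j-V)+\gamma(\mu_xV_j-R_{\nu_j}V_j).$$
Let $E=\Gamma(3\eta\beta+\varphi/K)$. By (4) and the choice of $K$, we have $0\le E\le6\eta$. Put $G_0=1-V$, and $G_j=V_j-V-E$ for $j\ge1$. Since $1/K\le\eta$, inequality (5) yields
$$G_j\le\gamma QG_j+\gamma\delta u_j(G_{j-1}-G_j),\qquad1\le j\le k.\tag{6}$$
For $j=1$ this also uses $E\ge0$. Moreover,
$$G_0=\beta-(1-\gamma)r+\gamma QG_0\ge\gamma\delta G_0+\gamma QG_0.\tag{7}$$

**Step 4: Comparison with the control problem.** Write (1) as $\dot g=A_ug$, and let $g^0=(1,0,\dots,0)$. Set
$$\bar Q(x,\cdot)=\frac{\gamma Q(x,\cdot)}{1-\gamma\delta(x)},\qquad a(x)=\frac{\gamma\delta(x)}{1-\gamma\delta(x)},\qquad s=G_0-\bar QG_0.$$
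The rows of $\bar Q$ have mass at most $\gamma$, and $s\ge0$ by (7). For the vector $G=(G_0,\dots,G_k)$, inequality (6) becomes
$$(I-a(x)A_{u(x)})\,G(x)\le s(x)g^0+\sum_y\bar Q(x,y)G(y),$$
with equality in coordinate $0$.

The matrix $A_u$ has nonnegative off-diagonal entries and nonpositive row sums. Therefore
$$J_x=(I-a(x)A_{u(x)})^{-1}=\int_0^\infty\exp(-t)\exp\big(t\,a(x)A_{u(x)}\big)\,dt$$
is nonnegative with row sums at most $1$. Multiply by $J_x$ and iterate. The remainder after $t$ iterations is $O(\gamma^t)$, so
$$G(x)\le\sum_{t\ge0}\ \sum_{y_0=x,\,y_1,\dots,y_t}\Big(s(y_t)\prod_{i<t}\bar Q(y_i,y_{i+1})\Big)\,J_{y_0}\cdots J_{y_t}\,g^0.$$
The weights in parentheses are nonnegative and sum to $\sum_t\bar Q^ts(x)=G_0(x)$. Each vector $J_{y_0}\cdots J_{y_t}g^0$ is an average of endpoints of (1) under admissible controls, so its last coordinate is at most $c_k$. Hence $G_k\le c_kG_0$, which proves the theorem. ∎

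### A.4 Proof of Theorem 5

Choose $c'\in(\varepsilon,c_k)$ and $b'\in(0,b)$ with
$$b'+(1-b')c'>b+\varepsilon(1-b).$$
Choose $T>0$ and an admissible control $u$ with $g_k(T)>c'$. Let $g^\eta$ solve (1) with the controls $(u_j-\eta)_+$. By continuity, we can fix $\eta\in(0,1/2)$ with $(1-\eta)^2g^\eta_k(T)>c'$.

Let $B=\lceil T/\eta\rceil$, and let $m$ be the largest multiple of $B$ with $(B+2)m\le\eta H$. Put $\lambda=T/m$ and $\kappa=\lambda/\eta$. Then $m=\Theta(H)$ and $\lambda,\kappa=\Theta(1/H)$. Take $H$ large enough that $\kappa\le1$.

**Construction.** There are three special states: $x_0$, a fail state, and an absorbing goal. All three have $\delta=0$. The goal has reward $1$, and all other rewards are $0$.

Every other state has a *position* on a line and a hidden *type*. The type consists of flags $f_0,\dots,f_k$ and auxiliary bits $w_1,\dots,w_k$. Each step advances the position by one and changes the type only as described below.

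The line consists of $B$ blocks. Each block has $m/B$ *rounds* followed by a *corridor*. A round that has $s$ further rounds after it uses $u=u(s\lambda)$ and takes two steps.

1. The first step has $\delta=0$. It redraws the bits $w_j$ independently from $\mathrm{Bernoulli}(\eta)$.
2. The second step has $\delta=\lambda$. Independently for $j=1,\dots,k$, *switch $j$* fires with probability $\lambda u_j$ if $f_j=0$, and with probability $\lambda u_jw_j/\eta$ if $f_j=1$. These probabilities use the flags before the step. If switch $j$ fires, $f_{j-1}$ is set to $1$.

A corridor takes $m$ steps with $\delta=0$. Its last step leads to the goal if $f_0=1$. Otherwise it leads to the next block, or to the fail state after the last block.

In world $\omega\in\{0,1\}$, the state $x_0$ leads to the goal with probability $b'$. Otherwise it leads to the start of the line with $f_k=\omega$ and all other bits zero.

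Finally, each type at each position has $M=\lceil H^{2k+2}\rceil$ copies, and every transition picks a uniformly random copy of its target. The names of the states at each position are permuted uniformly at random. With $e=2\delta$, this defines $\mathcal D_\omega$, and property 1 holds.

**Robust return in world 0.** While all flags are zero, the probability that some switch fires in a round is at most $\lambda\sum_ju_j\le\lambda$. Nature sends all this mass to the fail state. The line then never leads to the goal, so $\underline\rho\le b'$.

**Robust return in world 1.** Define $y_s(0)=1$ and, for $j\ge1$, $y_0(j)=0$ and
$$y_{s+1}(j)=(1-\lambda)y_s(j)+\lambda\big(u_j(s\lambda)-\eta\big)_+\big(y_s(j-1)-y_s(j)\big).\tag{8}$$
Since $\lambda\le1/2$, induction gives $0\le y_s(j)\le y_s(j-1)$.

Fix any model in $\mathcal U$, and count all mass that it moves as lost. Suppose $s$ rounds remain, no round is in progress, and $f_j=1$. We claim that the goal is then reached along the line with probability at least $(1-\eta)y_s(j)$.

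For $j=0$, at most $\lambda m/B\le\eta$ of the mass is lost before the next corridor ends. For $j\ge1$ we use induction on $s$. In the next round, mass at least $1-\lambda$ survives, and all of it has $f_j=1$. With probability $\eta$ we have $w_j=1$, and then surviving mass at least $(\lambda u_j/\eta-\lambda)_+$ also has $f_{j-1}=1$. Averaging over $w_j$ gives the recursion (8) and proves the claim.

Recursion (8) is the Euler scheme for $g^\eta$, so $y_m(k)\to g^\eta_k(T)$. The line has at most $\eta H$ steps, and $\gamma^{\eta H}\ge1-\eta$ for large $H$. Hence, for large $H$,
$$\underline\rho\ge\gamma\big(b'+(1-b')(1-\eta)^2y_m(k)\big)\ge b+\varepsilon(1-b).$$
This proves property 2.

**Reduction to a tree.** Consider an ideal experiment in which every transition into the line creates a new node with a random unused name at its position. A call at an unused name first creates a new root with a uniformly random type.

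Generate the real permutations only as they are needed. At most $2N$ states are touched. Each draw of a state agrees with the ideal experiment unless it hits a previously touched copy, which has probability at most $2N/M$. In each world, the two experiments are therefore within $4N^2/M$ in total variation.

In the ideal experiment, the names and the trees grown from the extra roots are independent of $\omega$. The algorithm learns about $\omega$ only by reading $f_0$ at corridor ends in the tree grown from $x_0$. All the ends below one corridor entrance have the same flag, and reading it takes at least $m$ calls inside that corridor. So the algorithm reads $f_0$ at no more than $N/m$ entrances.

**Sampling the flags on demand.** We now sample these flags while rarely consulting $\omega$, in the manner of perfect simulation [13]. Regard the flags as defined on the whole tree of potential samples, ignoring absorption.

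Condition on $\omega$ and on all indicators of switches $j+1,\dots,k$. This determines $f_j$ everywhere. The indicators of switch $j$ on edges leaving different nodes are then independent, because each node has its own bit $w_j$.

At a node $v$, suppose a list $\sigma$ of these indicators has been sampled. The next one equals $1$ with some probability $p_v(\sigma,f_j(v))$, where $w_j$ has been integrated out. By construction,
$$p_v(\varnothing,0)=p_v(\varnothing,1)=\lambda u_j,\qquad p_v(\sigma,\cdot)\le\kappa.\tag{9}$$

Define $\mathrm{Read}(k,v)=\omega$. For $1\le j\le k$, the procedure $\mathrm{Read}(j-1,v)$ walks from the root to $v$. It samples and stores each missing indicator of switch $j$, and returns the OR of all these indicators on the path. On an edge leaving a node $v'$ with list $\sigma$, it samples as follows.

- If $\sigma$ is empty, it draws from $\mathrm{Bernoulli}(\lambda u_j)$.
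- Otherwise, it returns $0$ with probability $1-\kappa$. With probability $\kappa$, it obtains $f=\mathrm{Read}(j,v')$ and draws from $\mathrm{Bernoulli}(p_v(\sigma,f)/\kappa)$.

For any adaptive sequence of requests, these procedures give answers with the correct joint law. This follows by downward induction on $j$. By the hypothesis, $\mathrm{Read}(j,\cdot)$ may be replaced by lookups in a field $f_j$ sampled in advance. Given that field, each new indicator has its correct conditional probability by (9).

The edges whose indicators have been sampled are exactly the switch edges on a union of paths from the root. On a new path, only the first missing indicator can therefore have a nonempty list. Thus each invocation of $\mathrm{Read}(j-1,\cdot)$ invokes $\mathrm{Read}(j,\cdot)$ at most once, and does so with conditional probability at most $\kappa$.

It follows that $\omega$ is consulted with probability at most $\kappa^kN/m$. If both worlds use the same randomness, they agree until this happens. The total variation distance between the real outputs is at most
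$$\frac{\kappa^kN}{m}+\frac{8N^2}{M}.$$
This is $O(N/H^{k+1})$ for $N\le H^{k+1}$, and property 3 is trivial for larger $N$. ∎

### A.5 Proofs of Theorem 1 and Corollary 6

**Upper bound.** For $\varepsilon>c_k$, take $\eta=(\varepsilon-c_k)(1-b)/12$ and put $\tau=b+\varepsilon(1-b)$. By Theorem 4, $\underline\rho\ge\tau$ implies $V_k(x_0)\ge\tau$, while $\underline\rho<b$ implies
$$V_k(x_0)\le b+c_k(1-b)+6\eta=\tau-6\eta.$$
Apply Lemma 3 with $\xi=\eta/2$, and accept if the estimate exceeds $\tau-3\eta$. Stop and reject if the number of calls exceeds six times the bound on its expectation. By Markov's inequality, the error probability is at most $1/6+1/6$. The test uses $O(H^k)$ calls.

**Lower bound.** For $\varepsilon<c_{k-1}$, apply Theorem 5 with $k-1$ in place of $k$. The acceptance probabilities of a safe test with margin $\varepsilon$ differ by at least $1/3$ between $\mathcal D_0$ and $\mathcal D_1$. This forces $N=\Omega(H^k)$. ∎

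**Corollary 6.** Add a baseline action at $x_0$ with reward $b$. It leads to an absorbing state with reward $b$, and both transitions have zero error. In world 0, let the true model be the worst one. Then only policies that take the baseline action with probability one are safe, so the method returns such a policy with probability at least $1-\alpha$. By property 3, it does so with probability at least $1-\alpha-o(1)$ under $\mathcal D_1$, and hence on some simulator in the support of $\mathcal D_1$. Property 2 gives the forgone improvement. ∎

### A.6 Proof of Proposition 7

Clearly $c_0=1$. Since $g_{k-1}\le c_{k-1}$, we have $\dot g_k\le0$ whenever $g_k\ge c_{k-1}/2$. Hence $c_k\le c_{k-1}/2$. The control $u_1\equiv1$ gives $g_1\to1/2$, so $c_1=1/2$.

For $k\ge2$, first bring $g_{k-1}$ to a value $z$ close to $c_{k-1}$, and then use $u_k=1$. After a further time $t$ we have $g_k\ge z(\exp(-t)-\exp(-2t))$. At $t=\ln2$ the right side equals $z/4$, so $c_k\ge c_{k-1}/4$.

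For the binomial bound, generate the token's moves by independent Poisson processes, one for each level. Let $\tau\sim\mathrm{Exp}(1)$ be its death time. Success requires each process to have a point before $\tau$. Their integrated rates $t_j$ up to that time sum to at most $\tau$. By log-concavity, the success probability given $\tau$ is at most
$$\prod_j(1-\exp(-t_j))\le(1-\exp(-\tau/k))^k.$$
Averaging over $\tau$ gives
$$c_k\le k\int_0^1z^{k-1}(1-z)^k\,dz=\binom{2k}k^{-1}.$$

For $c_2$, put $a=4-2\sqrt3$, $g_*=1-1/\sqrt3$ and $\psi=g_1-g_1^2/a-g_2$. Differentiating along (1) gives
$$\dot\psi=-(1+u_2)\psi+\frac{(1-u_1-u_2)\,g_1^2+3u_1(g_1-g_*)^2}{a}.$$
Since $\psi(0)=0$, we have $\psi\ge0$ at all times. Therefore $g_2\le g_1-g_1^2/a\le a/4$.

To approach this bound, hold $u=(\sqrt3-1,\,2-\sqrt3)$ for a long time. Then $g_1\to g_*$ and $\psi\to0$. Now switch to $u=(0,1)$. We have $\dot\psi=-2\psi$, while $g_1$ decreases through $a/2<g_*$. At that moment $g_2=a/4-\psi$. Hence $c_2=a/4=1-\sqrt3/2$. ∎
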